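# Limits of Ranking by Interaction Rates in Core-Periphery Communities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Su and Marbach proposed a game-theoretic model of core-periphery communities. They stated that, for large rate budgets, agents closer to the center of the community follow the core agent at a higher rate. We determine how far this ranking can hold in their model, under their assumptions and for strictly decreasing concave interest functions. If no outside platform is worth following, the ranking at large budgets is exactly reversed. For a fixed interest function and $K$ periphery agents, an outside content rate of order $K^2$ is necessary to restore it, and is sufficient if that content is worth following. For any fixed outside platform worth following and all large $K$, every ranking of the distances from the center occurs at large budgets for some interest function. Finally, for large communities with a superlinear core budget, we find the sharp periphery budget, linear in $K$, at which the limiting ranking near the center turns around.

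## 1 Introduction

In a core-periphery community, a core agent aggregates the content of many periphery agents, who also follow one another. The interests of the agents are hidden, but their interaction rates can be measured. It is therefore natural to ask what the rates reveal about the interests.

Su and Marbach [1, Proposition 4] state that, at large budgets, an agent closer to the center of the community both follows the core agent faster and is followed by it faster. They propose to use these rates to rank agents.

In this paper, we confirm the second statement and show that the first is false in general. A central agent does value the core agent more. However, it also has better neighbors, and these compete for the same budget. Concavity of the interest function makes this second effect the stronger one, unless outside platforms are strong enough.

We prove lower bounds on what it takes to restore the ranking, and construct communities with arbitrary rankings. The results hold for every Nash equilibrium that has the core-periphery structure. All proofs are in the appendices.

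## 2 Related Work

Game-theoretic explanations of star and core-periphery topologies go back to Jackson and Wolinsky [2] and Bala and Goyal [3]. Recently, Arieli et al. [4] showed that every equilibrium is a core-periphery network when agents maximize a walk-based centrality. Hegde et al. [5] consider agents with heterogeneous interests. These papers study which links form, rather than the rates on the links.

Jiang et al. [6] study agents who divide a budget of attention to reduce delay, and Hu et al. [7] study equilibrium attention in echo chambers. Two ideas that we use are classical: square-root allocation rules for delay [8], and the approximate description of a large non-convex allocation problem by a single price [9]. We prove the versions that we need.

Ballester et al. [10] show that equilibrium actions are proportional to Bonacich centrality in linear-quadratic network games. Marbach [11] suggests ranking the members of an information community by their utility rates. The closest work is [1], whose model and potential function we use. The argument in [1, Appendix D.2] infers a higher following rate from a higher value of the core agent's content. This overlooks that the budget constraints of different agents have different multipliers.

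To our knowledge, no earlier work determines which rankings this model can produce. Our answer resembles the "anything goes" theorems for excess demand [12], although the construction is unrelated.

## 3 Core-Periphery Community

We use the model of [1], with the topic interval scaled to $[0,1]$.

**Agents.** There is one core agent $y_c$ and a set $C_p$ of $K=n+1\ge3$ periphery agents $y_i=i/n$, $i=0,\dots,n$. The center of the community is $1/2$. With $k=\lfloor n/2\rfloor$, the agents $y_0,\dots,y_k$ represent all distances from the center, in decreasing order.

**Interests.** Content of agent $z$ interests agent $y$ with probability $p(z|y)=f(|y-z|)$. Throughout, an *interest function* is a continuous, strictly decreasing, concave function $f:[0,1]\to[0,1]$. We write
$$p_d=f(d/n),\qquad S_i=\sum_{j\ne i}p_{|i-j|}.$$
For $i<k$ we have $S_{i+1}-S_i=p_{i+1}-p_{n-i}>0$, so $S_i$ increases toward the center.

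## 4 Utility of Periphery Agents

Agent $y$ follows another periphery agent $z$ with rate $\mu(z|y)$, the core agent with rate $\mu(y_c|y)$, and outside platforms with rate $\lambda(y)$. The core agent follows $z$ with rate $\mu_c(z)$. We measure these rates in units of the delay sensitivity $\alpha$ of [1].

Each periphery agent produces content at rate $r_p$, and reading an item costs $c$. Outside content is produced at rate $r_0>0$ and is of interest with probability $B_0$. We put $\beta=r_0/r_p$ and divide all utilities by $r_p$. The utilities from direct, relayed and outside content are then
$$U_{C,p}(z|y)=\big[p(z|y)e^{-1/\mu(z|y)}-c\big]\,I(\mu(z|y)),$$
$$U_{C,c}(z|y)=\big[p(z|y)e^{-1/\mu_c(z)-1/\mu(y_c|y)}-c\big]\,I(\mu_c(z))\,I(\mu(y_c|y)),$$
$$U_0(y)=\beta\big[B_0e^{-1/\lambda(y)}-c\big]\,I(\lambda(y)),$$
where $I(x)=1$ for $x>0$ and $I(0)=0$. Outside platforms can be worth following only if $B_0>c$. We define their *strength* as
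$$b=\sqrt{r_0B_0/r_p}\ \text{ if }B_0>c,\qquad b=0\ \text{ otherwise}.$$

## 5 Agents' Decisions and Interactions

### 5.1 Decision Problems

The core agent maximizes $\sum_{y}\sum_{z\ne y}U_{C,c}(z|y)$ over nonnegative rates with sum at most $M_c$. Periphery agent $y$ maximizes
$$U_p(y)=\sum_{z\ne y}\big[U_{C,c}(z|y)+U_{C,p}(z|y)\big]+U_0(y)$$
over nonnegative rates with sum at most $M_p$. The two assumptions of [1] are in force throughout.

**Assumption 1.** $S_i>cn$ for all $i$.

**Assumption 2.** $e^{-1}<c<1$.

Jensen's inequality and Assumption 1 give
$$f(1/2)\ \ge\ \int_0^1f\ >\ S_0/n\ >\ c. \tag{1}$$
Conversely, $\int_0^1f>c$ implies Assumption 1 for all large $K$.

### 5.2 Nash Equilibrium

**Definition 1.** A *core-periphery equilibrium* is a Nash equilibrium in which $\mu_c(y)>0$ and $\mu(y_c|y)>0$ for all $y\in C_p$. A property holds *at large budgets* if it holds in every core-periphery equilibrium once $M_c$ and $M_p$ exceed a constant, which may depend on the community.

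These are the equilibria to which the ranking of [1] refers. We do not use the uniqueness statement of [1], since there is always also an equilibrium in which the core agent has no links.

Let $H_i$ be the sum of $\sqrt{p_{|i-j|}}$ over all $j\neq i$ with $p_{|i-j|}>c$.

**Proposition 1.** *Fix a community. Core-periphery equilibria exist for all sufficiently large $M_c$ and $M_p$. Along any sequence of them with $M_c,M_p\to\infty$,*
$$\frac{\mu(y_c|y_i)}{M_p}\to\sigma_i:=\frac{\sqrt{S_i}}{\sqrt{S_i}+H_i+b},$$
$$\frac{\mu_c(y_i)}{M_c}\to\frac{\sqrt{S_i}}{\sum_j\sqrt{S_j}},\qquad \frac{\mu(y_c|y_i)}{\max_{j\ne i}\mu(y_j|y_i)}\to\sqrt{\frac{S_i}{p_1}}.$$

We call $\sigma_i=\sigma_{n-i}$ the *core share* of agent $y_i$.

## 6 Rankings in Core-Periphery Communities

We say that a quantity attached to the periphery agents is *center-ranked* if it is strictly larger for agents strictly closer to the center. It is *reversed* if it is strictly smaller for such agents.

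By Proposition 1, the rates $\mu_c(y)$ are center-ranked at large budgets, as stated in [1]. We now turn to the rates $\mu(y_c|y)$.

### 6.1 Condition for the Ranking to Hold

Let
$$D=\min_{t\in\mathbb R}\sum_{d=1}^{\lceil n/2\rceil}\big(\sqrt{p_d}-t\big)^2,\qquad \gamma=f(1/2)-c>0 .$$

**Proposition 2.** *At large budgets, the rates $\mu(y_c|y)$ are*

*a) reversed if $b\le D$, and in particular whenever $B_0\le c$;*

*b) center-ranked if $b\ge2n/\gamma$.*

In case a), the ranking of [1] is wrong for every pair of agents that it compares, whatever the interest function. For example, take $K=3$, $p_1=0.81$, $p_2=0.49$ and $B_0\le c=1/2$. The boundary agents give about 56% of their budget to the core agent, and the central agent gives about 41%.

For fixed $f$, the ratio $D/n$ converges to $\min_t\int_0^{1/2}(\sqrt f-t)^2>0$. The ranking of [1] therefore requires
$$r_0=\Omega(K^2r_p),$$
and part b) shows that this order is tight for fixed $B_0>c$. The outside platforms must produce more than the entire community by a factor of order $K$.

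The next result gives the largest possible size of the reversal.

**Proposition 3.** *For $i<j\le k$ we have $\sigma_i<2\sigma_j$. For every $c$, the supremum of $\sigma_0/\sigma_k$ over all communities equals $2$.*

### 6.2 Communities with Arbitrary Rankings

One might hope that the rates are always monotone in the distance from the center, so that only the direction is unknown. The following construction rules this out.

**Proposition 4.** *Fix $c$, $r_p$, $r_0$ and $B_0>c$, and let $n\ge\max\{2,\,36b/(1-c)\}$. There is a nonempty open interval $\Sigma$ with the following property. For all $\tau_0,\dots,\tau_k\in\Sigma$ there is an interest function $f>c$ whose core shares are $\sigma_i=\tau_i$, $i=0,\dots,k$.*

*In particular, every strict ordering of $y_0,\dots,y_k$ is, for some interest function, their ordering by $\mu(y_c|y)$ at large budgets.*

Under these conditions, mirror symmetry is the only restriction on the order of the core shares. When $K$ is even, we can permute the $\tau_i$ without changing the list of shares that an observer sees. Hence no rule, monotone or not, can recover the ranking from the core shares alone. The proposition is a statement about order, and the interval $\Sigma$ may be short.

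### 6.3 Budget at Which the Ranking Turns

We next show that budgets linear in $K$ already produce the reversal. Let $X$ be the inverse of $q(x)=x^2e^{1/x}$, $x\ge1$, and let
$$\Theta(p)=\sup_{x>0}\frac{pe^{-1/x}-c}{x}.$$
If a unit of rate has price $\theta$, an agent of interest $p$ is worth following when $\Theta(p)>\theta$, and the best rate is then $X(p/\theta)$. For $y\in[0,1]$ and $\theta>0$ define
$$s(y)=\int_0^1f(|y-z|)\,dz,\qquad E(y,\theta)=\int_{\{z\in[0,1]:\ \Theta(f(|y-z|))>\theta\}}X\Big(\frac{f(|y-z|)}{\theta}\Big)dz .$$
For $m>0$, the equation $E(y,\theta)=m$ has a unique solution $\theta_m(y)$ (Appendix E). Put
$$\Phi_m(y)=\sqrt{s(y)/\theta_m(y)},\qquad m^*=2\int_0^{1/2}X\Big(\frac{f(t)}{\Theta(f(1/2))}\Big)dt .$$
The profile $\Phi_m$ is symmetric about $1/2$.

**Proposition 5.** *Fix $f,c,r_p,r_0,B_0$ with $\int_0^1f>c$. Let $K\to\infty$ with $M_c/K\to\infty$ and $M_p/K\to m\in(0,\infty)$. Core-periphery equilibria exist for all large $K$, and every sequence of them satisfies*
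$$\max_{y\in C_p}\big|\mu(y_c|y)/\sqrt K-\Phi_m(y)\big|\to0 .$$
*Moreover:*

*a) If $m<m^*$, then $\Phi_m$ is strictly increasing on $[R_0,1/2]$ for some $R_0<\min\{m,1\}/2$.*

*b) If $m>m^*$, then $\Phi_m$ is strictly decreasing on $[1/2-\eta,1/2]$ for some $\eta>0$.*

*c) If $m$ exceeds a constant depending only on $f$ and $c$, then $\Phi_m$ is strictly decreasing on $[0,1/2]$.*

The threshold $m^*K$ is, to first order, the budget at which a central agent can afford to follow the whole community directly. At $m^*$ the center changes from a strict local maximum of the profile to a strict local minimum. For small $m$, the profile agrees with the ranking of [1] outside a fraction $m$ of the community.

## 7 Conclusions

We obtained the following limits on ranking agents by the rate at which they follow the core agent.

a) **Reversal.** At large budgets and for a fixed interest function, the ranking is exactly reversed unless outside content is produced at rate $\Omega(K^2r_p)$. This order is tight, as is the factor 2 that bounds the reversal of the core shares (Propositions 2 and 3).

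b) **Arbitrary Rankings.** With an outside platform worth following and enough agents, every ordering of the distances from the center occurs at large budgets (Proposition 4).

c) **Budget Threshold.** In large communities with a superlinear core budget, the limiting ranking near the center turns around at $M_p\sim m^*K$ (Proposition 5).

Proposition 1 also provides a repair. At large budgets, one can rank an agent by the rate at which the core agent follows it. If only the agent's own rates are visible, one can divide its rate to the core agent by its largest rate to a periphery agent.

## A PROOF OF PROPOSITION 1

We first describe best responses, then prove existence, and finally take limits.

Suppose that all rates to and from the core agent are positive. Each agent then faces a problem of the form
$$\text{maximize }\sum_a\big(w_ae^{-1/x_a}-c_a\big)I(x_a)\quad\text{subject to }x\ge0,\ \sum_ax_a\le M. \tag{2}$$
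For agent $y_i$, the sources $(w_a,c_a)$ are $(p_{|i-j|},c)$ for $j\ne i$, the outside source $(\beta B_0,\beta c)$, and the core source $(T_i,cn)$. For the core agent they are $(W_j,cn)$, $j=0,\dots,n$. Here
$$T_i=\sum_{j\ne i}p_{|i-j|}e^{-1/\mu_c(y_j)},\qquad W_j=\sum_{i\ne j}p_{|i-j|}e^{-1/\mu(y_c|y_i)}.$$
Assumption 2 gives $w_a<ec_a$ in all cases. The objective is upper semicontinuous, so an optimum exists. We call source $a$ *active* if $x_a>0$.

Since $q'(x)=(2x-1)e^{1/x}$ and $q''(x)=(2x^2-2x+1)x^{-2}e^{1/x}$, the function $X$ is increasing and strictly concave. For $x\ge1$ we have $x<xe^{1/(2x)}<x+1$, and therefore
$$\sqrt u-1<X(u)<\sqrt u. \tag{3}$$

**Lemma 1.** *Let $x\neq0$ be optimal for (2). Then $\sum_ax_a=M$, and there is a price $\theta$ with $0<\theta<(\sum_a\sqrt{w_a}/M)^2$ such that:*

*(i) if $a$ is active, then $w_a>c_a$ and $x_a=X(w_a/\theta)>1$;*

*(ii) if $a$ is inactive, then $w_ae^{-1/L}-c_a\le\theta LM/(M-L)$ for all $0<L<M$;*

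*(iii) if $a$ is active, then $w_ae^{-1/x_a}-c_a\ge\theta x_a(1-x_a/M)$.*

*Proof.* An active source has nonnegative utility, as otherwise it would be dropped. This gives $w_a>c_a$ and $x_a>1$. Its utility increases with $x_a$, so the budget is exhausted. The first-order condition among the active sources is $w_ae^{-1/x_a}/x_a^2=\theta$, which proves (i). Summing (3) over the active sources gives the bound on $\theta$.

For (ii), give rate $L$ to $a$ and multiply all active rates by $1-L/M$. As $1-e^{-t}\le t$, the active sources lose at most
$$\sum_{a'\text{ active}}\frac{w_{a'}e^{-1/x_{a'}}}{x_{a'}}\cdot\frac L{M-L}=\frac{\theta ML}{M-L}.$$
By optimality, the gain from $a$ cannot exceed this.

Part (iii) is clear if $x_a=M$. Otherwise drop $a$ and multiply the other rates by $M/(M-x_a)$. As $e^t-1\ge t$, they gain at least $\theta(M-x_a)x_a/M$, which cannot exceed the utility of $a$. ∎

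**Lemma 2.** *Suppose that $S_0e^{-2/L}\ge(c+\Delta)n$ with $L>1$ and $\Delta>0$. Let $C\ge2L$ satisfy $2L<\Delta C^2$ and $q(L)\le cC^2$. If $M_c\ge CK$ and $M_p\ge C(2\sqrt n+\sqrt\beta)$, then a core-periphery equilibrium exists.*

*Proof.* Let $\Omega$ be the nonempty compact set of feasible allocations in which all rates to and from the core agent are at least $L$. We claim that a best response to an allocation in $\Omega$ stays in $\Omega$.

Consider a source with weight $w=T_i$ or $w=W_j$. We have $we^{-1/L}-cn\ge\Delta n$, so the best response is nonzero. The sum $\sum_a\sqrt{w_a}$ is at most $K\sqrt n$ for the core agent and at most $2n+\sqrt\beta$ for a periphery agent. In both cases $\theta<n/C^2$ and $M\ge2L$.

If the source were inactive, Lemma 1(ii) would give $\Delta n\le2\theta L<\Delta n$. So it is active, and its rate $x$ satisfies $q(x)=w/\theta>cC^2\ge q(L)$. This proves the claim.

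As observed in [1], $G=\sum_yU_p(y)$ is an exact potential: a unilateral deviation changes $G$ by the change in the deviating agent's objective. Being upper semicontinuous, $G$ has a maximizer on $\Omega$. By the claim, this maximizer is a Nash equilibrium. ∎

We now prove the proposition. Assumption 1 provides $L$ and $\Delta$ as in Lemma 2, which gives existence.

In any core-periphery equilibrium we have $cn<W_j\le n$. Lemma 1 and (3) then give
$$\mu_c(y_j)>\sqrt c\,M_c/K-1. \tag{4}$$
Hence $T_i\to S_i$ as $M_c\to\infty$.

As $M_p\to\infty$, the price of agent $y_i$ tends to $0$. By Lemma 1(i) and (ii), its active sources are eventually the core agent and exactly those other sources with $w_a>c_a$. By (3), the fraction of the budget that goes to an active source is asymptotically proportional to $\sqrt{w_a}$. As $p_1>c$, this gives the first and third limits.

In particular $\mu(y_c|y_i)\to\infty$, so $W_j\to S_j$. Applying (3) to the core agent gives the second limit. ∎

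## B PROOF OF PROPOSITION 2

Write $\sigma_i=1/(1+J_i)$ with
$$J_i=(H_i+b)/\sqrt{S_i}.$$
By Proposition 1 and symmetry, it suffices to show for each $i<k$ that $J_{i+1}>J_i$ in case a), and that $J_{i+1}<J_i$ in case b).

Let $h_d=\sqrt{p_d}$. As $\sqrt f$ is concave and decreasing, the sequence
$$h_{i+1},\,h_i,\dots,h_1,\ h_1,\dots,h_{n-i-1},\,h_{n-i}$$
is concave. Let $u=h_{i+1}$ and $v=h_{n-i}$ be its end terms, and let $N$ be the list of its $n-1$ interior terms. The square roots of the interests of $y_{i+1}$ are $N$ and $u$. Those of $y_i$ are $N$ and $v$. We have $u>v$, and (1) gives $u^2\ge f(1/2)>c$.

**Case a).** Put
$$\bar h=\frac{u+v}2,\qquad Q=\sum_{h\in N}h^2,\qquad A=b+\sum_{h\in N,\ h^2>c}h>0.$$
Then
$$J_{i+1}=\frac{A+u}{\sqrt{Q+u^2}},\qquad J_i\le\frac{A+v}{\sqrt{Q+v^2}}.$$

A concave sequence lies above its chord, so $\sum_{h\in N}(h-\bar h)\ge0$. This is the discrete Hermite–Hadamard inequality. The list $N$ also contains $h_1,\dots,h_{\lceil n/2\rceil}$. Therefore
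$$Q-\bar h\sum_{h\in N}h=\sum_{h\in N}(h-\bar h)^2+\bar h\sum_{h\in N}(h-\bar h)\ \ge\ D\ \ge\ b\bar h,$$
and so $Q\ge A\bar h$. Using $uv<\bar h^2$, we obtain
$$\begin{aligned}(A+u)^2(Q+v^2)-(A+v)^2(Q+u^2)&=2(u-v)\big[Q(A+\bar h)-A(A\bar h+uv)\big]\\&>2(u-v)(A+\bar h)(Q-A\bar h)\ \ge\ 0.\end{aligned}$$
Hence $J_{i+1}>J_i$.

**Case b).** Let $\delta_S=S_{i+1}-S_i=u^2-v^2$ and $\delta_H=H_{i+1}-H_i$. If $v^2>c$, then $\delta_H=\delta_S/(u+v)$ and $u\ge u^2>\gamma$. If $v^2\le c$, then $\delta_H=u\le1$ and $\delta_S\ge\gamma$. In both cases $0<\delta_H\le\delta_S/\gamma$. It follows that
$$\frac{\delta_H}{H_i+b}<\frac{\delta_S}{2n}\le\frac{\delta_S}{S_i+\sqrt{S_iS_{i+1}}}=\sqrt{\frac{S_{i+1}}{S_i}}-1,$$
which is the inequality $J_{i+1}<J_i$. ∎

## C PROOF OF PROPOSITION 3

The computation of $\delta_H$ in Appendix B shows that $H_0<\dots<H_k$. Agent $y_0$ has one agent at each distance, and any agent has at most two. Thus $H_j\le2H_0\le2H_i$. As $S_j>S_i$, we get $J_j\le2J_i$, and so
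$$\sigma_i/\sigma_j=(1+J_j)/(1+J_i)<2.$$

For the lower bound, take $B_0\le c$ and $f(t)=c+\eta(\tfrac12+\eta-t)$ with $\eta>0$ small. Since $\int_0^1f=c+\eta^2$, Assumption 1 holds for large $K$. As $K\to\infty$, both $J_0$ and $J_k$ tend to infinity, and
$$\frac{\sigma_0}{\sigma_k}\to\frac{2\int_0^{1/2}\sqrt f}{\int_0^{1/2+\eta}\sqrt f}\,\sqrt{\frac{s(0)}{s(1/2)}}.$$
The right-hand side tends to $2$ as $\eta\to0$. ∎

## D PROOF OF PROPOSITION 4

We construct a community in which all core shares are exactly equal. We then show that the shares can be perturbed independently.

### D.1 A Community with Equal Shares

For $A\in[0,b]$ let
$$\rho=\frac1{n+2A+b},\qquad g=\frac{1+\rho}{1-\rho}.$$
Then $\rho<1/n$ and $g^n<\big(\frac{n+1}{n-1}\big)^n\le9$. Consider the equation
$$2A\big(1-\rho A(g^n+1)\big)=b. \tag{5}$$
Its left-hand side vanishes at $A=0$. At $A=b$ it exceeds $2b(1-10b/n)\ge b$. We can therefore fix a solution $A\in(0,b)$. Define
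$$\varepsilon=\frac{A(g-1)}g=\frac{2A\rho}{1+\rho},\qquad h_d=1-\varepsilon g^d,\qquad p_d=h_d^2\quad(d=0,\dots,n).$$

We have $\varepsilon g^n<18b/n\le(1-c)/2$, and hence $1>p_0>\dots>p_n>c$. The second derivative of $(1-\varepsilon g^t)^2$ is
$$2(\ln g)^2\varepsilon g^t(2\varepsilon g^t-1)<0\qquad(0\le t\le n),$$
so $(p_d)$ is strictly concave. All these strict inequalities survive small perturbations of the $h_d$. For each such perturbation, linear interpolation of the $p_d$ gives an interest function $f>c$, which satisfies Assumption 1.

**Lemma 3.** *Let $V_i=A(g^i+g^{n-i})$. For all $i$ we have $H_i+b=1/\rho-V_i$ and $S_i=\rho(H_i+b)^2$. In particular, $J_i=\rho^{-1/2}$.*

*Proof.* Since $\rho=(g-1)/(g+1)$, summing geometric series gives
$$\sum_{d=1}^i\varepsilon g^d=A(g^i-1),\qquad\sum_{d=1}^i\varepsilon^2g^{2d}=\rho A^2(g^{2i}-1).$$
Adding the contributions from both sides of $y_i$, we obtain
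$$H_i=n+2A-V_i,\qquad S_i=n+4A-2\rho A^2(g^n+1)-2V_i+\rho V_i^2.$$
The first identity now follows from the definition of $\rho$. By (5), the constant term of $S_i$ is $n+2A+b=1/\rho$. Hence $S_i=\rho(1/\rho-V_i)^2$. ∎

### D.2 Perturbing the Shares

Regard $(J_0,\dots,J_k)$ as a function of the $k+1$ distinct variables
$$(h_n,\ h_{n-1},\dots,h_{n-k+1},\ h_1),$$
with the other $h_d$ fixed. For $i\le k$, the quantity $J_i$ involves only the $h_d$ with $d\le n-i$. The Jacobian is therefore upper triangular.

Let $\nu_{id}$ be the number of agents at distance $d/n$ from $y_i$. At the point constructed above, Lemma 3 gives
$$\frac{\partial J_i}{\partial h_d}=\nu_{id}\,\frac{S_i-(H_i+b)h_d}{S_i^{3/2}}=\nu_{id}\,\frac{H_i+b}{S_i^{3/2}}\,\big(\varepsilon g^d-\rho V_i\big),$$
where $\rho V_i=\varepsilon g(g^i+g^{n-i})/(g+1)$.

For $i<k$, the diagonal entry has $d=n-i>i+1$, and
$$\varepsilon g^{n-i}-\rho V_i=\varepsilon\,\frac{g^{n-i}-g^{i+1}}{g+1}>0.$$
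For $i=k$, it has $d=1$, and
$$\varepsilon g-\rho V_k=\varepsilon g\Big(1-\frac{g^k+g^{n-k}}{g+1}\Big)<0.$$
In both cases $\nu_{id}\ge1$, so the Jacobian is invertible.

By the inverse function theorem, small perturbations realize every vector $(J_0,\dots,J_k)$ in an open cube around $(\rho^{-1/2},\dots,\rho^{-1/2})$. As $\sigma_i=1/(1+J_i)$, this gives the interval $\Sigma$. The statement about orderings follows from Proposition 1 by choosing distinct $\tau_i$ in the desired order. ∎

## E PROOF OF PROPOSITION 5

We first record properties of $\Theta$ and $E$, then prove convergence, and finally determine the shape of $\Phi_m$.

### E.1 Prices

The function $\Theta$ is convex and continuous, and it vanishes for $p\le c$. For $c<p\le1$, the supremum is attained at the unique $x>1$ with $pe^{-1/x}(1-1/x)=c$. This $x$ depends smoothly on $p$, and
$$x=X\big(p/\Theta(p)\big),\qquad\Theta'(p)=e^{-1/x}/x=x\,\Theta(p)/p>0. \tag{6}$$
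In particular, $X(p/\theta)$ is defined and exceeds $1$ whenever $\Theta(p)\ge\theta>0$.

Let $R(\theta)$ be the length of the interval $\{t\in[0,1]:\Theta(f(t))>\theta\}$. It is continuous in $\theta>0$, and
$$E(y,\theta)=\int_0^{\min\{y,R(\theta)\}}X\Big(\frac{f(t)}\theta\Big)dt+\int_0^{\min\{1-y,R(\theta)\}}X\Big(\frac{f(t)}\theta\Big)dt. \tag{7}$$
Thus $E$ is continuous, and strictly decreasing in $\theta$ while it is positive. It tends to infinity as $\theta\to0$ and vanishes for $\theta\ge\Theta(f(0))$. Hence $\theta_m(y)$ exists, is unique, and is continuous in $y$.

Let $\theta^*=\Theta(f(1/2))>0$. Then $m^*=E(1/2,\theta^*)$, and $R(\theta)-1/2$ has the sign of $\theta^*-\theta$. We also have $s'(y)=f(y)-f(1-y)>0$ for $y<1/2$, and $c<s(y)\le1$ for all $y$.

### E.2 Convergence

Since $S_0/n\to\int_0^1f>c$, Lemma 2 applies for large $K$ with constants independent of $K$. This gives existence.

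As $\Phi_m$ is continuous, it suffices to prove convergence along any sequence of agents $y_{i(K)}\to y$. Let $\theta_K$ be the price of that agent. By (4), $T_{i(K)}/K\to s(y)$. By Lemma 1, $\theta_K$ is bounded. Consider a subsequence along which $\theta_K\to\theta$.

Suppose that $\theta=0$. There are at least $k$ other agents within distance $1/2$, each of interest at least $f(1/2)>c$. By Lemma 1(ii) they are eventually all followed, at rates above $\sqrt{c/\theta_K}-1\to\infty$. This contradicts $M_p=O(K)$, so $\theta>0$.

By (3), the direct and outside rates are then uniformly bounded, and the rate to the core agent is $O(\sqrt K)$. Fix $z\ne y$, let $p=f(|y-z|)$, and consider the agent $y_{\lceil nz\rceil}$.

- If $\Theta(p)>\theta$, it is eventually followed, by Lemma 1(ii) with $L$ equal to the maximizer in $\Theta(p)$. Its rate tends to $X(p/\theta)$.
- If $\Theta(p)<\theta$, it is eventually not followed, by Lemma 1(iii).

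Equality holds for at most two values of $z$. Dividing the budget identity by $K$ and using bounded convergence, we get $E(y,\theta)=m$. Thus $\theta_K\to\theta_m(y)$, and (3) gives $\mu(y_c|y_{i(K)})/\sqrt K\to\Phi_m(y)$.

### E.3 Shape of the Profile

**Part a).** For $m<m^*$ we have $\theta_m(1/2)>\theta^*$, so $R_0=R(\theta_m(1/2))<1/2$. As $X>1$ in (7), we also have $2R_0<m$. By (7), $E(y,\theta_m(1/2))=m$ for all $y\in[R_0,1/2]$. On this interval $\theta_m$ is therefore constant, while $s$ is strictly increasing. This proves a).

For the other two parts, define $F_\kappa(y)=E(y,s(y)/\kappa)$. This is the budget at which the profile at $y$ would equal $\sqrt\kappa$.

**Lemma 4.** *There is $\theta_0\in(0,\theta^*)$, depending only on $f$ and $c$, with the following property. Let $0<y<1/2$ and $\theta=s(y)/\kappa$. If $R(\theta)>1-y$ or $\theta\le\theta_0$, then $F_\kappa$ has a positive right derivative at $y$.*

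*Proof.* Under either condition $R=R(\theta)>1/2>y$, so the first upper limit in (7) is $y$. The second is a minimum of two functions, and its right derivative is that of a function attaining the minimum. Put $u(z)=f(|y-z|)/\theta$, and note that $d\theta/dy=\theta s'/s$.

*Case 1: the upper limit moves as $1-y$.* Since $s'/s=(u(0)-u(1))/\int_0^1u$, the right derivative is
$$X(u(0))-X(u(1))-\big(u(0)-u(1)\big)\frac{\int_0^1uX'(u)}{\int_0^1u}.$$
The function $u$ is concave with $u(0)>u(1)$, and $X'$ is strictly decreasing. Therefore
$$\frac{X(u(0))-X(u(1))}{u(0)-u(1)}=\int_0^1X'\big((1-z)u(0)+zu(1)\big)\,dz\ \ge\ \int_0^1X'(u)\ >\ \frac{\int_0^1uX'(u)}{\int_0^1u}.$$
The last step is Chebyshev's integral inequality. So the derivative is positive.

*Case 2: the upper limit moves as $R$.* This requires $R\le1-y$, so it arises only under the condition $\theta\le\theta_0$. Here $\Theta(f(R))=\theta$. By concavity, the left derivative of $f$ at $R$ satisfies $f'_-(R)\le-\ell$, where $\ell=2(f(0)-f(1/2))>0$. By (6), the moving limit contributes
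$$X\Big(\frac{f(R)}\theta\Big)\frac{dR}{dy}=\frac{s'}s\cdot\frac{f(R)}{f'_-(R)}\ \ge\ -\frac{s'}{s\,\ell}.$$
The right derivative of $F_\kappa$ is thus at least
$$X(u(0))-\frac{s'}s\Big(\int_0^{y+R}uX'(u)\,dz+\frac1\ell\Big).$$

For $x=X(u)\ge1$ we have
$$uX'(u)=\frac{x^2}{2x-1}\le\frac{x+1}2\le\frac{\sqrt u+1}2.$$
Moreover $\int_0^1\sqrt u\le\sqrt{s/\theta}$, $s'\le f(y)\le1$, $f(y)>c$ and $s>1/e$. With (3), the derivative is at least
$$\sqrt{\frac{f(y)}\theta}\Big(1-\frac12\sqrt{\frac{f(y)}s}\Big)-1-e\Big(\frac12+\frac1\ell\Big)\ \ge\ \sqrt{\frac c\theta}\Big(1-\frac{\sqrt e}2\Big)-1-e\Big(\frac12+\frac1\ell\Big).$$
As $\sqrt e<2$, this is positive once $\theta_0$ is small enough. ∎

Now let $0\le t_1<t_2\le1/2$ and $\kappa=\Phi_m(t_1)^2$, so that $F_\kappa(t_1)=m$. Suppose that Lemma 4 applies at every $y\in(t_1,t_2)$. Since $F_\kappa$ is continuous, we get $F_\kappa(t_2)>m$. This means that $\theta_m(t_2)>s(t_2)/\kappa$, that is, $\Phi_m(t_2)<\Phi_m(t_1)$. It remains to check the condition of the lemma.

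**Part b).** For $m>m^*$ we have $R(\theta_m(1/2))>1/2$. By continuity, $R\big(s(y)/\Phi_m(t_1)^2\big)>1-y$ whenever $t_1$ and $y$ are close enough to $1/2$.

**Part c).** By (3), $m=E(t_1,\theta_m(t_1))<\theta_m(t_1)^{-1/2}$. Hence $\kappa>cm^2$, and $s(y)/\kappa<1/(cm^2)$ for all $y$. If $m\ge(c\theta_0)^{-1/2}$, Lemma 4 therefore applies on all of $(0,1/2)$. ∎
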